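# A direct proof of the maximum principle for periodic systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Barbu's maximum principle for convex control problems governed by $p$-stabilizable linear periodic systems in Hilbert spaces. The control operator is bounded, the state cost is continuous, and the forcing term satisfies an interiority condition, whose printed sign we correct. The optimality system is read off from one subgradient of a value function, without any approximating problem.

**Keywords**

Periodic control, $p$-stabilizable pair, closed range, value function, maximum principle

## 1 INTRODUCTION

The subject of this note is the problem

*Minimize*

$$\int_0^T \big(g(Cy(t))+h(u(t))\big)\,dt \tag{1}$$

*over the pairs $(y,u)\in C([0,T];H)\times L^2(0,T;U)$ satisfying*

$$y'+Ay=Bu+f\ \text{ on }(0,T),\qquad y(0)=y(T). \tag{2}$$

Such pairs are called admissible. The spaces $H,U,Z$ are real Hilbert spaces, $-A$ generates a $C_0$-semigroup $e^{-At}$ on $H$, $B\in L(U,H)$ and $C\in L(H,Z)$. The functions $g$ and $h$, defined on $Z$ and $U$, are convex and lower semicontinuous with values in $(-\infty,+\infty]$. We abbreviate $L^r(0,T;X)$ to $L^r(X)$, with norm $\|\cdot\|_r$, and write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(X)$. For a convex function $k$ we put $D(k)=\{k<+\infty\}$ and $I_k(w)=\int_0^Tk(w(t))\,dt$.

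Because of resonance, (2) may have no solution, or many, for a given control. The quadratic theory avoids this difficulty through stabilizability (see Da Prato (1987)). Barbu (1996, Theorem 2) obtained the maximum principle under a weaker closed range condition, $p$-stabilizability. His proof regularizes $g$, penalizes the state equation and establishes convergence of the approximate minimizers. It then estimates two components of the approximate adjoint state separately and passes to the limit by maximal monotonicity. The theory is developed further in Barbu (1997) and in Barbu and Precupanu (2012, Chapter 4), to my knowledge by the same method. For differentiable data, endpoint constraints are treated by Ekeland's principle and finite codimensionality in Li and Yong (1995) and in Liu, Lü and Zhang (2018).

Here we perturb the output $Cy$ and the state equation, and show by the open mapping theorem that the optimal value stays bounded above. A subgradient of the value then gives one inequality, and three substitutions in it give the three optimality conditions. The result, Theorem 1, is Barbu's theorem with one hypothesis omitted and a sign misprint corrected; with the printed sign the statement is false (see the Example in Section 3). Section 4 applies the same argument to the wave equation, under closed range and growth conditions.

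The tools are classical. Multipliers as subgradients of a value function come from Rockafellar (1974). The use of open mapping arguments for this purpose goes back to Robinson (1976) and, relative to a closed subspace, to Attouch and Brezis (1986). The passage from a functional on $L^\infty$ to a function is in the spirit of Rockafellar (1971). What is offered here is their arrangement into a short proof.

Besides elementary semigroup theory (Pazy (1983)), we use two facts of convex analysis (Ekeland and Temam (1976), Chapter I).

**(C1)** A proper lower semicontinuous convex function $k$ on a Hilbert space has a continuous affine minorant and is locally Lipschitz on $\operatorname{int}D(k)$. If $k^*$ is its conjugate, then $w\in\partial k^*(\zeta)$ if and only if $\zeta\in\partial k(w)$.

**(C2)** Let $V$ be a convex function from a normed space to $[-\infty,+\infty]$, finite at $0$ and bounded above near $0$. Then $V\ge V(0)+\lambda$ for some continuous linear functional $\lambda$.

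By (C1), $I_k$ is a well defined convex function from $L^2$ to $(-\infty,+\infty]$.

## 2 THE PERIODIC OPERATOR AND ITS RANGE

For $y,v\in L^2(H)$, write $\mathcal Ay=v$ when

$$\langle y,-\varphi'+A^*\varphi\rangle=\langle v,\varphi\rangle \tag{3}$$

for every $\varphi\in W^{1,2}([0,T];H)$ with $A^*\varphi\in L^2(H)$ and $\varphi(0)=\varphi(T)$. This defines a closed operator in $L^2(H)$, and (2) means $\mathcal Ay=Bu+f$.

The first proposition only identifies weak solutions with mild ones. It is also in Barbu (1996), whose idea of using Fourier sums we follow.

**Proposition 1** *(a) $\mathcal Ay=v$ if and only if $y$ has a continuous representative satisfying $y(0)=y(T)$ and*

$$y(t)=e^{-At}y(0)+\int_0^te^{-A(t-s)}v(s)\,ds,\qquad t\in[0,T]. \tag{4}$$

*(b) $\mathcal A$ is densely defined, and $\mathcal A^*p=r$ if and only if $p$ is a weak periodic solution of $-p'+A^*p=r$. Such a $p$ is continuous and $p(0)=p(T)$.*

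**Proof.** (a) If $y\in W^{1,2}([0,T];H)$, $Ay\in L^2(H)$ and $v=y'+Ay$, integration by parts gives

$$\langle y,-\varphi'+A^*\varphi\rangle=\langle v,\varphi\rangle+(y(0)-y(T),\varphi(0)) \tag{5}$$

for $\varphi$ as in (3). This extends to all functions (4), by density of the data $y(0)\in D(A)$, $v\in C^1([0,T];H)$. Hence periodic mild solutions satisfy (3).

Conversely, let $\mathcal Ay=v$. Complexify and take $\varphi=e^{i\mu t}a$ in (3), with $a\in D(A^*)$ and $\mu\in(2\pi/T)\mathbb Z$. This shows that the Fourier coefficients satisfy $\hat y_\mu\in D(A)$ and $(i\mu+A)\hat y_\mu=\hat v_\mu$. So the symmetric Fourier sums $y_n,v_n$, which tend to $y,v$ in $L^2(H)$, satisfy $y_n'+Ay_n=v_n$ classically. Formula (4), applied to $ty_n(t)$, gives

$$Ty_n(0)=Ty_n(T)=\int_0^Te^{-A(T-s)}\big(y_n(s)+sv_n(s)\big)\,ds .$$

Thus $y_n(0)$ converges. By (4), $y_n$ converges uniformly, and its limit is a periodic mild solution.

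(b) The periodic $\varphi\in W^{1,2}([0,T];H)$ with $A\varphi\in L^2(H)$ are dense in $L^2(H)$, and $\mathcal A\varphi=\varphi'+A\varphi$ by (5). They include the sums $y_n$, so they form a core of $\mathcal A$. Hence $\mathcal A^*p=r$ if and only if $\langle p,\varphi'+A\varphi\rangle=\langle r,\varphi\rangle$ for all these $\varphi$, which is the definition of a weak periodic solution. Now apply (a), with $A^*$ in place of $A$, to $p(T-\cdot)$. $\square$

For $F\in L(H,U)$, the periodic operator associated with $A+BF$ is $\mathcal A_F=\mathcal A+BF$. The next definition is Barbu's; $R$ and $N$ denote range and kernel.

**Definition 1** *The pair $(A,B)$ is $p$-stabilizable when at least one of the following holds:*

*(α) $R(\mathcal A)$ is closed, and $N(\mathcal A)$, $N(\mathcal A^*)$ have finite dimension;*

*(β) for some $F\in L(H,U)$, the range of $I-e^{-(A+BF)T}$ is closed, and $N(\mathcal A_F)$, $N(\mathcal A_F^*)$ have finite dimension.*

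We need only the following consequence.

**Proposition 2** *If $(A,B)$ is $p$-stabilizable, then*

$$E=\{\mathcal Ay-Bu;\ y\in D(\mathcal A),\ u\in L^2(U)\}$$

*is closed in $L^2(H)$. Moreover, there is $c>0$ such that every $v\in E$ can be written as*

$$v=\mathcal Ay-Bw\quad\text{with}\quad\|y\|_\infty+\|w\|_\infty\le c\|v\|_2 . \tag{6}$$

**Proof.** In case (α) put $F=0$. Then $R(\mathcal A_F)$ is closed in both cases. Indeed, in case (β) Proposition 1(a) identifies it with the preimage of $R(I-e^{-(A+BF)T})$ under the continuous map $v\mapsto\int_0^Te^{-(A+BF)(T-s)}v(s)\,ds$. Its orthogonal complement $N(\mathcal A_F^*)$ has finite dimension.

Let $E_\infty$ be the image of $D(\mathcal A)\times L^\infty(U)$ under $(y,w)\mapsto\mathcal Ay-Bw$. Taking $w=-Fy$, which is continuous, we see that $E_\infty\supset R(\mathcal A_F)$. A subspace containing a closed subspace of finite codimension is closed, so $E_\infty$ is closed. It is also dense in $E$, and therefore equal to $E$.

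Since $\mathcal A$ is closed, $D(\mathcal A)$ is complete for the norm $\|y\|_\infty+\|\mathcal Ay\|_2$. The open mapping theorem now gives (6). $\square$

## 3 THE MAXIMUM PRINCIPLE

The hypotheses are as follows.

(j) $(A,B)$ is $p$-stabilizable.

(jj) $g$ is convex, finite and continuous on $Z$; $h$ is convex and lower semicontinuous on $U$, and $\operatorname{int}D(h)\neq\emptyset$.

(jjj) $f=Bf_0$ for some $f_0\in C([0,T];U)$ with $-f_0(t)\in\operatorname{int}D(h)$ for all $t\in[0,T]$.

**Theorem 1** *Let (j), (jj), (jjj) hold. An admissible pair $(y^*,u^*)$ is optimal in problem (1) if and only if there exist $p\in C([0,T];H)$ and $\eta\in L^\infty(Z)$ such that*

$$p'-A^*p=C^*\eta,\quad p(0)=p(T),\qquad\text{that is,}\quad\mathcal A^*p=-C^*\eta, \tag{7}$$

$$\eta(t)\in\partial g(Cy^*(t))\quad\text{a.e. in }(0,T), \tag{8}$$

$$u^*(t)\in\partial h^*(B^*p(t))\quad\text{a.e. in }(0,T). \tag{9}$$

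Pointwise conditions will be obtained from the following familiar observation.

**Lemma 1** *Let $k$ be proper, convex and lower semicontinuous on a Hilbert space $X$, and let $w,\zeta\in L^2(X)$ with $I_k(w)<\infty$. Suppose that $I_k(w+z)\ge I_k(w)+\langle\zeta,z\rangle$ whenever $z=(a-w)\mathbf 1_J$, with $a\in D(k)$ and $J\subset[0,T]$ an interval. Then $\zeta(t)\in\partial k(w(t))$ a.e.*

**Proof.** The hypothesis reads

$$\int_J\big(k(a)-(\zeta,a)\big)\,dt\ge\int_J\big(k(w)-(\zeta,w)\big)\,dt .$$

Divide by $|J|$ and shrink $J$ to a common Lebesgue point of the integrable functions $\zeta$ and $k(w)-(\zeta,w)$. These points have full measure and do not depend on $a$. $\square$

**Proof of Theorem 1.** *Sufficiency.* By (C1), (9) means $B^*p(t)\in\partial h(u^*(t))$ a.e. Together with (8), this gives for any admissible $(y,u)$

$$I_g(Cy)+I_h(u)\ge I_g(Cy^*)+I_h(u^*)+\langle\eta,C(y-y^*)\rangle+\langle p,B(u-u^*)\rangle .$$

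The last two terms cancel, by (7) and $\mathcal A(y-y^*)=B(u-u^*)$.

*Necessity.* Let $(y^*,u^*)$ be optimal, with cost $d$. The pair $(0,-f_0)$ is admissible and has finite cost, so $d$ is finite. The sets $-f_0([0,T])$ and $Cy^*([0,T])$ are compact. By (C1) there are therefore $\rho,M,L>0$ such that, for all $t\in[0,T]$, $|a|_Z\le\rho$ and $|b|_U\le\rho$,

$$g(a)\le M,\qquad h(b-f_0(t))\le M,\qquad g(Cy^*(t)+a)-g(Cy^*(t))\le L|a|_Z . \tag{10}$$

For $(z,v)\in L^\infty(Z)\times E$ define

$$V(z,v)=\inf\{I_g(Cy+z)+I_h(u);\ y\in D(\mathcal A),\ u\in L^2(U),\ \mathcal Ay=Bu+f+v\}.$$

This function is convex and $V(0,0)=d$. If $v=\mathcal Ay-Bw$ as in (6), the pair $(y,w-f_0)$ competes in the infimum. When $\|z\|_\infty+\|v\|_2$ is small, we have $\|Cy+z\|_\infty\le\rho$ and $\|w\|_\infty\le\rho$, so (10) gives $V(z,v)\le2MT$.

Since $E$ is a Hilbert space, (C2) provides $\ell\in L^\infty(Z)^*$ and $p\in E$ with $V(z,v)\ge d+\ell(z)-\langle p,v\rangle$. For any $y\in D(\mathcal A)$ and $u\in L^2(U)$ we may take $v=\mathcal Ay-Bu-f$, which lies in $E$ because $f=Bf_0$. Hence

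$$I_g(Cy+z)+I_h(u)\ \ge\ d+\ell(z)-\langle p,\mathcal Ay-Bu-f\rangle \tag{11}$$

for all $y\in D(\mathcal A)$, $u\in L^2(U)$ and $z\in L^\infty(Z)$. We make three substitutions in (11).

1°. Take $y=y^*$ and $z=0$. Then $I_h(u)\ge I_h(u^*)+\langle B^*p,u-u^*\rangle$ for all $u\in L^2(U)$. Lemma 1 and (C1) give (9).

2°. Take $y=y^*$ and $u=u^*$. Then

$$\ell(z)\le I_g(Cy^*+z)-I_g(Cy^*),\qquad z\in L^\infty(Z). \tag{12}$$

By (10), $\ell(z)\le L\|z\|_1$ when $\|z\|_\infty\le\rho$, and so for every $z$ by homogeneity. In particular $\ell$ is continuous for the $L^2$ norm, and $\ell=\langle\eta,\cdot\rangle$ for some $\eta\in L^2(Z)$. Now (12) and Lemma 1 give (8). From (8) and (10) we get $|\eta(t)|_Z\le L$ a.e.

3°. Take $y=y^*+\varphi$, $u=u^*$ and $z=-C\varphi$, with $\varphi\in D(\mathcal A)$. The left side of (11) equals $d$, so $\langle\eta,C\varphi\rangle+\langle p,\mathcal A\varphi\rangle\ge0$. Replacing $\varphi$ by $-\varphi$ gives equality, that is, $\mathcal A^*p=-C^*\eta$. By Proposition 1(b), $p$ is continuous and (7) holds. $\square$

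**Remark 1.** Barbu (1996) also assumes that $B^*$ is injective on $N(\mathcal A^*)$. As $E^\perp=\{p\in N(\mathcal A^*);\ B^*p=0\}$, this says that $E=L^2(H)$, which the proof does not need. No priority is claimed for the omission: as I recall, the later versions cited in Section 1 also dispense with this assumption.

**Remark 2.** For $f\in L^2(H)$, hypothesis (jjj) may be replaced by the existence of an admissible pair $(\bar y,\bar u)$ with $\bar u$ continuous and taking values in $\operatorname{int}D(h)$. Then $f\in E$, the first two bounds in (10) are taken around $C\bar y(t)$ and $\bar u(t)$, and the competitor is $(\bar y+y,\bar u+w)$.

**Example.** In Barbu (1996), (jjj) is printed with $f_0(t)\in\operatorname{int}D(h)$, although the proof there evaluates $h$ near $-f_0(t)$. The minus sign is necessary. Take

$$H=U=Z=\mathbb R,\qquad A=0,\qquad B=C=1,\qquad g=0,\qquad f=f_0=1,$$

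and let $h(u)=-\sqrt{u+1}$ for $u\ge-1$, $h(u)=+\infty$ otherwise. All the printed hypotheses hold. Periodicity forces $\int_0^T(u+1)\,dt=0$, so $u\equiv-1$ is the only admissible control of finite cost, and $(0,-1)$ is optimal. But $\partial h(-1)=\emptyset$, so (9) fails for every $p$.

## 4 THE PERIODIC WAVE EQUATION

Barbu (1996, Theorems 3 and 4) deduces two results for second order systems by repeating his penalization argument. They also follow from the method of Section 3. For related results on self-adjoint operators with closed range, see Gao and Pavel (1998).

Let $A$ be self-adjoint and positive definite. For $y,v\in L^2(H)$, write $\mathcal Wy=v$ when $\langle y,\varphi''+A\varphi\rangle=\langle v,\varphi\rangle$ for every $\varphi\in C^2([0,T];H)\cap C([0,T];D(A))$ with $\varphi$ and $\varphi'$ periodic. We minimize (1) over $L^2(H)\times L^2(U)$ subject to $\mathcal Wy=Bu+f$.

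**Theorem 2** *Suppose that $R(\mathcal W)$ is closed, that (jj) holds, and that $g(a)\le K(1+|a|_Z^2)$ on $Z$ for some constant $K$. Suppose also one of the following:*

*(k) $\dim N(\mathcal W)<\infty$ and (jjj) holds;*

*(kk) $f\in L^2(H)$, $h(b)\le K(1+|b|_U^2)$ on $U$, and $\|p\|_2\le K\|B^*p\|_2$ for $p\in N(\mathcal W)$.*

*Then an admissible pair $(y^*,u^*)$ is optimal if and only if there exist $p\in L^2(H)$ and $\eta\in L^2(Z)$ satisfying $\mathcal Wp=-C^*\eta$, (8) and (9).*

**Proof.** Testing with $e^{i\mu t}a$, and using Parseval's identity for the converse, we see that $\mathcal Wy=v$ if and only if $\hat y_\mu\in D(A)$ and $(A-\mu^2)\hat y_\mu=\hat v_\mu$ for all $\mu\in(2\pi/T)\mathbb Z$. So $\mathcal W$ is self-adjoint, and sufficiency follows as before.

Define $E$ and $V$ with $\mathcal W$ in place of $\mathcal A$, now allowing $z\in L^2(Z)$, and give $D(\mathcal W)$ its graph norm.

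In case (k), $R(\mathcal W)$ is closed and of finite codimension. As in Proposition 2, $E$ is closed and (6) holds with $\|y\|_2$ in place of $\|y\|_\infty$. Put $(\bar y,\bar u)=(0,-f_0)$.

In case (kk), let $P$ be the orthogonal projection onto $N(\mathcal W)$. The adjoint of $PB:L^2(U)\to N(\mathcal W)$ is bounded below, so $PB$ is onto and $E=L^2(H)$. The open mapping theorem gives (6) with $L^2$ norms for both $y$ and $w$. Let $(\bar y,\bar u)$ be any admissible pair; one exists because $f\in E$.

The functional $I_g$ is bounded above on bounded subsets of $L^2(Z)$, and in case (kk) the same is true of $I_h$ on $L^2(U)$. In both cases $(\bar y,\bar u)$ has finite cost, and the competitor $(\bar y+y,\bar u+w)$ shows that $V$ is bounded above near the origin. Thus (11) holds, with $\ell=\langle\eta,\cdot\rangle$ for some $\eta\in L^2(Z)$ from the outset. The same three substitutions give (9), (8) and $\mathcal Wp=-C^*\eta$. $\square$
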